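\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\re}{\mathbb R}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\lhk}{\curvearrowleft}
\newcommand{\fb}{\check{@}}
\newcommand{\CC}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\Remark}{\medskip\noindent{\bf Remark}: }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title[Orbit Closures of Multiplicative Dynamic Output Feedback]{Orbit Closures of Multiplicative Dynamic Output Feedback on a Finite Horizon}
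\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The input-output maps that multiplicative dynamic output feedback can produce from locally convergent Chen--Fliess plants are determined up to an arbitrarily small error. The setting is a finite horizon, inputs inside the domain of convergence, and a compact set of plant-reference pairs whose references are smooth and have only zeros of finite order. No relative degree or realization is assumed. A continuous gain law with a fixed initial value, computed with full knowledge of plant and reference, is shown to be a uniform limit of output feedback gains if and only if it depends only on the past of the Volterra kernels weighted by the reference. For a single plant this means causality and invariance under its input scaling symmetries. Neither hypothesis on the references can be dropped. For plants with a vector relative degree, the theorem gives a criterion for approximate model matching, and approximate feedback linearization, on a short horizon. Finally, if the plants share their zero-input response, two nested loops with linear time-invariant controllers approximate every closed-loop response. One such loop does not suffice in general.

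\medskip
\noindent{\tiny{\bf Key words}: Chen--Fliess series; multiplicative feedback; transformation groups; feedback linearization; universal inputs.}

\noindent{\tiny{\bf MSC2020}: 93C10 (primary), 93B52, 93B18, 93B30 (secondary).}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A plant $y=F_c[u]$, given by a Chen--Fliess series \cite{Fliess81}, is in \emph{multiplicative dynamic output feedback} with a controller $F_d$ when $u=vF_d[y]$. Here $v$ is the reference and the product is componentwise. Ebrahimi-Fard and Venkatesh \cite{EV} computed the generating series $c\fb d$ of this loop and proved that
\begin{equation}\label{eq:action}
(c\fb d_1)\fb d_2=c\fb(d_1\shuffle d_2).
\end{equation}
Thus the shuffle group acts on plants. They showed that class and relative degree are invariants of the action, and left feedback linearization open.

\smallskip

The underlying question is which input-output maps can be obtained from a given plant. The exact orbits are narrow: the plant $x_1+x_0x_1x_1$ has relative degree one, yet no multiplicative feedback makes it linear (Example~\ref{ex:exact}). The controller sees neither the reference nor a state, and it can only rescale each channel. This article shows that the closures of the orbits are nevertheless as large as the symmetries of the loop allow.

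\smallskip

Throughout, the horizon is finite, plants are locally convergent and operated inside their domain of convergence, and errors are uniform over a compact set of pairs $(c,v)$. A reference is \emph{regular} if it is smooth and its components have only zeros of finite order. The results on the orbits are the following.

\begin{enumerate}[(i)]
\item One experiment, with a fixed probing signal of arbitrarily small amplitude, determines how an unknown plant with an unknown regular reference would have responded to every gain (Theorem~\ref{thm:ident}).
\medskip

\item For regular references, the uniform limits of closed-loop gains are exactly the continuous gain laws with a fixed initial value that depend causally on this information (Theorem~\ref{thm:main}). In particular, for a single plant without input scaling symmetries, output feedback approximates every continuous causal multiplicative precompensator, even with many inputs and one output. The theorem fails if flat zeros or finite smoothness are allowed.
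\medskip

\item Suppose the plants have a common vector relative degree, with the same $q$ inputs serving to invert their $q$ outputs. For regular references and a short horizon, approximate model matching is characterized, and a single controller approximately linearizes a whole compact family of such plants (Section~\ref{sec:matching}).
\end{enumerate}

\smallskip
\noindent The results on the controllers are the following.

\begin{enumerate}[(i)]
\item If the plants have a common zero-input response, then two nested loops \eqref{eq:action} with linear time-invariant controllers are dense in the orbit, for arbitrary continuous references. Without a common zero-input response three loops suffice, provided the references are regular and each plant depends on its input (Theorem~\ref{thm:linear}).
\medskip

\item On a compact set of continuous scalar signals, every continuous causal scalar operator with a fixed initial value is approximated by three linear systems and two multipliers. No fixed number of multipliers in a single linear loop has this property (Section~\ref{ssec:special}).
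\end{enumerate}

\smallskip
These are existence results. No bound on the order of the controllers, or on their sensitivity to noise, is obtained.

\smallskip

Exact model matching by dynamic state feedback is treated in \cite{DI}, and exact linearization of Chen--Fliess series with the affine feedback group in \cite{GE}. Both use an additive component. Universal inputs, which separate analytic systems in one experiment, are due to Sussmann \cite{Sussmann79} and Wang and Sontag \cite{WS}; see \cite{BHOT} for recent work. There the input of the plant is known, whereas here it contains an unknown nonanalytic function as a factor. Gaining information by signal injection is a standard idea \cite{CJMMR}, and Lemma~\ref{lem:probe} is an elementary analogue of the true roughness argument of \cite{FS}.

The idea that a linear controller can multiply by an unknown quantity by probing the plant, and so evaluate polynomials in it, belongs to Miller and Rossi \cite{MR,Miller}, who used it for uncertain linear plants. Time multiplexing of one nonlinear element appears in \cite{Stelzer}, where a fully connected network needs a number of modulated loops that grows with its width. The classical approximation theorems of Fliess \cite{Fliess76}, Sussmann \cite{Sussmann76} and Boyd and Chua \cite{BC} place no bound on the number of multiplications.

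\smallskip

Section~\ref{sec:CF} collects the estimates and describes the closed loop. Section~\ref{sec:ident} contains the identification theorem, from which the orbit closures are derived in Section~\ref{sec:closure}. Model matching and linearization follow in Section~\ref{sec:matching}, and linear controllers in Section~\ref{sec:linear}.

\subsection{Preliminaries: Formal Power Series}

Let $X=\{x_0,x_1,\ldots,x_m\}$, and let $X^*$ be the set of words, with empty word $\mathbf 1$. The norm $|\cdot|$ of a vector is the sum of the absolute values of its entries.

\begin{enumerate}
\item A plant is a series $c\in\re^q\langle\langle X\rangle\rangle$, with coefficients $c(\eta)$ and components $c_l$. Its natural part $c_N$ consists of the terms in $x_0$ alone, and $c_F=c-c_N$. An index $i\geq1$ is \emph{active} in $c$ if $x_i$ occurs in a word of the support of $c$.
\medskip

\item A controller is a series $d\in\re^m\langle\langle X'\rangle\rangle$, $X'=\{x'_0,\ldots,x'_q\}$, which is purely improper, that is, $d_i(\mathbf 1)\neq0$ for all $i$. The product $\lhk$ is characterized by $F_{c\lhk g}[v]=F_c[vF_g[v]]$. It is a group action of the purely improper series over $X$, and $c\fb d$ lies in the $\lhk$-orbit of $c$ \cite[Theorems 2.8, 2.9 and 3.2]{EV}.
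\medskip

\item Fix $0<T<\rho\leq\infty$. A series has \emph{radius} $\rho$ if for every $0<r<\rho$ there is $A_r$ with
\begin{equation}\label{eq:growth}
|c(\eta)|\leq A_r\,|\eta|!\,r^{-|\eta|},\qquad\eta\in X^*.
\end{equation}
A series is locally convergent if it has a positive radius. Polynomials have every radius. Let $\mathcal P$ be the set of plants satisfying \eqref{eq:growth} with given constants $A_r$, with the topology of coefficientwise convergence.
\medskip

\item The \emph{symmetry group} $S(c)$ is the set of constants $\lambda\in(\re\setminus\{0\})^m$ with $c\lhk\lambda=c$. Equivalently, $\lambda_{i_1}\cdots\lambda_{i_n}=1$ whenever $x_{i_1},\ldots,x_{i_n}$ are the letters other than $x_0$ of a word in the support of $c$.
\medskip

\item Write $\CC^m=C([0,T],\re^m)$, with the uniform norm. A reference $v\in\CC^m$ is \emph{regular} if it is $C^\infty$ and no component has zero Taylor series at any point of $[0,T]$. Regular references are open and dense in $C^\infty$.
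\medskip

\item The Stone--Weierstrass theorem is used in the following form. Let $\mathcal A$ be a unital algebra of continuous real functions on a compact space. A continuous function lies in the closure of $\mathcal A$ if it agrees at any two points that $\mathcal A$ does not separate.
\end{enumerate}

\section{Chen--Fliess Series and the Closed Loop}\label{sec:CF}

\subsection{Chen--Fliess Series}

A \emph{path} is an integrable function $\bu=(u_0,\ldots,u_m)$ on a compact interval starting at $0$. Its \emph{length} is $\int|\bu|$. An input $u$ is identified with the path $(1,u)$ on $[0,T]$, and is \emph{admissible} if its length is less than $\rho$. Put $F_{\mathbf 1}=1$, $F_{x_i\eta}[\bu](s)=\int_0^su_iF_\eta[\bu]$, and
\begin{equation}\label{eq:state}
c^s(\xi)=c^s(\xi)[\bu]=\sum_{\eta\in X^*}c(\xi\eta)F_\eta[\bu](s),\qquad\xi\in X^*.
\end{equation}
The series $c^s$ is the plant restarted at $s$, and $F_c[\bu](s)=c^s(\mathbf 1)$.

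\begin{lemma}\label{lem:est}
Let $L<r<\rho$. The following hold uniformly over $c\in\mathcal P$ and paths $\bu,\bar\bu$ of length at most $L$.
\begin{enumerate}[(i)]
\item $|c^s(\xi)|\leq A\,|\xi|!\,(r-L)^{-|\xi|}$ for a constant $A$, and almost everywhere
\begin{equation}\label{eq:ode}
\frac{d}{ds}c^s(\xi)=\sum_{i=0}^mu_i(s)\,c^s(\xi x_i).
\end{equation}
\item $|c^s(\xi)[\bu]-c^s(\xi)[\bar\bu]|\leq C_\xi\int_0^s|\bu-\bar\bu|$.
\item For fixed $\xi$, the same difference tends to zero with $\max_{t\leq s}|\int_0^t(\bu-\bar\bu)|$. Moreover, $c^s(\xi)$ is continuous in $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $|F_\eta[\bu](s)|$ over the words of length $n$ is at most $L^n/n!$. Differentiating along the segment from $\bu$ to $\bar\bu$ bounds the corresponding sum of differences by $\frac{L^{n-1}}{(n-1)!}\int_0^s|\bu-\bar\bu|$. Together with \eqref{eq:growth} and $\sum_n\frac{(n+p)!}{n!}z^n=p!(1-z)^{-p-1}$, this gives (i), (ii) and the uniform convergence of \eqref{eq:state}. It therefore suffices to prove (iii) for one iterated integral. This follows by induction from
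\[
F_{x_i\eta}[\bu]-F_{x_i\eta}[\bar\bu]=\int\bar u_i\,(F_\eta[\bu]-F_\eta[\bar\bu])+\int(u_i-\bar u_i)F_\eta[\bu],
\]
after integrating the last term by parts.
\end{proof}

\subsection{Volterra Kernels}

Let $u$ be an input of length at most $L<r<\rho$. For $I=(i_1,\ldots,i_n)\in\{1,\ldots,m\}^n$, $n\geq0$, and $\bt=(t_0,\ldots,t_n)$ define
\begin{equation}\label{eq:kernel}
w_I(s;\bt)=\sum_{a\in\mathbb N_0^{n+1}}c^s(x_0^{a_0}x_{i_1}x_0^{a_1}\cdots x_{i_n}x_0^{a_n})\prod_{j=0}^n\frac{(t_j-t_{j+1})^{a_j}}{a_j!},\qquad t_{n+1}:=s.
\end{equation}
By Lemma~\ref{lem:est}, this is holomorphic in $\bt$ where $\sum_j|t_j-t_{j+1}|<r-L$, and it can be differentiated termwise in $s$. The term $i=0$ of \eqref{eq:ode} cancels the derivative of the last factor, so
\begin{equation}\label{eq:kerode}
\partial_sw_I(s;\bt)=\sum_{i=1}^mu_i(s)\,w_{Ii}(s;\bt,s).
\end{equation}
For $s=0$ the kernels are analytic near the simplex $\Sigma_n(T)$, where $\Sigma_n(t)=\{t\geq t_0\geq\cdots\geq t_n\geq0\}$. Regrouping the Chen--Fliess series gives the Volterra expansion
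\begin{equation}\label{eq:volterra}
F_c[u](t_0)=\sum_I\int_{t_0\geq t_1\geq\cdots\geq t_n\geq0}w_I(0;\bt)\prod_{j=1}^nu_{i_j}(t_j)\,dt_1\cdots dt_n.
\end{equation}
A bar marks the objects that belong to a second pair $\bar\omega=(\bar c,\bar v)$.

\begin{definition}
Let $\omega=(c,v)$ and $\bar\omega$ lie in $\mathcal P\times\CC^m$, and let $t>0$. Write $\omega\sim_t\bar\omega$ if for all $I$
\[
w_I(0;\bt)\prod_{j=1}^nv_{i_j}(t_j)=\bar w_I(0;\bt)\prod_{j=1}^n\bar v_{i_j}(t_j)\quad\text{on }\Sigma_n(t).
\]
By convention, $\omega\sim_0\bar\omega$ always holds.
\end{definition}

By \eqref{eq:volterra}, if $t>0$ and $\omega\sim_t\bar\omega$, then $F_c[vk]=F_{\bar c}[\bar vk]$ on $[0,t]$ for every gain $k$, as long as both inputs are admissible.

\begin{lemma}\label{lem:single}
Let $t>0$, and let the components of $v,\bar v\in\CC^m$ have finitely many zeros. Then $(c,v)\sim_t(c,\bar v)$ if and only if there is $\lambda\in S(c)$ with $\bar v_i=\lambda_iv_i$ on $[0,t]$ for every active $i$.
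\end{lemma}

\begin{proof}
The kernel $w_I(0;\cdot)$ is nonzero exactly when $I$ lists the input letters of a word in the support of $c$. It is then nonzero on a dense subset of $\Sigma_n(t)$. So the relation says that $\prod v_{i_j}(t_j)=\prod\bar v_{i_j}(t_j)$ on $\Sigma_n(t)$ for these $I$, and the stated condition is sufficient.

Conversely, let $t_j$ vary in a compact subinterval of $(0,t)$. Fix the other variables outside it, in the right order, at points where no component of $v$ or $\bar v$ vanishes. Then $\bar v_{i_j}=\lambda_{i_j}v_{i_j}$ with a nonzero constant, first on the subinterval and hence on $[0,t]$. The constants satisfy $\prod\lambda_{i_j}=1$. Put $\lambda_i=1$ for inactive $i$.
\end{proof}

\subsection{The Closed Loop}

An \emph{ensemble} is a compact metric space $\Omega$ with a continuous map to $\mathcal P\times\CC^m$, written $\omega=(c,v)$. It lists the plants and references that one controller has to serve. Since the initial state is part of the series, an unknown initial state is included.

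A \emph{gain law} is a continuous map $K:\Omega\to\CC^m$ such that every $vK_\omega$ is admissible. Its \emph{response} is $\omega\mapsto F_c[vK_\omega]$. A gain law has direct access to $c$ and $v$, which a controller does not.

To discuss existence, fix $L<\rho$ and a Lipschitz function $\vartheta$ that equals $1$ on $[0,L]$ and vanishes beyond some $L'<\rho$. The \emph{truncated plant} $\vartheta(t+\int_0^t|u|)F_c[u](t)$ is defined for all inputs, is uniformly bounded, and satisfies Lemma~\ref{lem:est}(ii) without restriction on the length. A map $\Gamma:\CC^q\to L^m_\infty[0,T]$ is a \emph{Lipschitz feedback} if
\[
|\Gamma[y](t)-\Gamma[\bar y](t)|\leq\Lambda\max_{s\leq t}|y(s)-\bar y(s)|
\]
for all $y,\bar y$ within the bound of the truncated plant.

\begin{lemma}\label{lem:loop}
For the truncated plant and a Lipschitz feedback, $k=\Gamma[F_c[vk]]$ has a unique bounded solution $k_\omega$. It is continuous in $\omega$ for the uniform norm. For every bounded $\tilde k$,
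\[
\|k_\omega-\tilde k\|_1\leq C\,\|\tilde k-\Gamma[F_c[v\tilde k]]\|_1,
\]
where $C$ is uniform on $\Omega$ and depends on $\Gamma$ only through $\Lambda$.
\end{lemma}

\begin{proof}
Replacing $k$ by $\tilde k$ changes $\Gamma[F_c[vk]](t)$ by at most a constant times $\Lambda\int_0^t|k-\tilde k|$. Picard iteration and Gronwall's inequality give existence, uniqueness and the estimate. Taking $\tilde k=k_{\bar\omega}$ gives continuity in $L_1$. Hence the outputs, and then the gains, are continuous for the uniform norm.
\end{proof}

A controller $d$ of radius $\rho_d$ is \emph{admissible} if $k=F_d[F_c[vk]]$ has a continuous solution for each $\omega$, and the lengths of $vk$ and of $F_c[vk]$ are bounded on $\Omega$ by constants below $\rho$ and $\rho_d$, respectively. Truncating $F_d$ as well shows that the solution is unique and is a gain law. It is denoted by $K^d$ and its response by $y^d$. This is the loop with generating series $c\fb d$.

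\begin{definition}
The \emph{orbit closure} $\OO(\Omega)$ is the closure of $\{y^d:d\text{ admissible}\}$ in $C(\Omega,\CC^q)$.
\end{definition}

In the constructions below the plant is truncated at a level $L$ exceeding the lengths of the inputs to be approximated. The inputs finally obtained have length below $L$, so the truncation has no effect on them.

\section{Identification by a Probing Gain}\label{sec:ident}

Choose distinct points $s_{i,n}\in(0,T)$, $1\leq i\leq m$, $n\geq1$, such that $\{s_{i,n}\}_n$ is dense for each $i$. Put
\[
\zeta_i(t)=\sum_{n:\,s_{i,n}\leq t}2^{-n}.
\]
A gain is \emph{probing} if it is the sum of a continuous function and $h\zeta$, with $h\neq0$.

\begin{lemma}\label{lem:probe}
Let $k$ be probing and $t>0$.
\begin{enumerate}[(i)]
\item If $\phi_0,\ldots,\phi_m$ are continuous and $\phi_0+\sum_ik_i\phi_i=0$ almost everywhere on $[0,t]$, then all of them vanish on $[0,t]$.
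\item If $v,\bar v$ are continuous, $vk,\bar vk$ are admissible, and $F_c[vk]=F_{\bar c}[\bar vk]$ on $[0,t]$, then the functions $c^s(x_0^n)$ and $v_i(s)c^s(x_0^nx_i)$ are the same for both pairs on $[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (i) has one-sided limits, which must be zero. Its jump at $s_{i,n}$ is $h2^{-n}\phi_i(s_{i,n})$. Thus $\phi_i=0$ for $i\geq1$ by density, and then $\phi_0=0$. Statement (ii) follows from (i) and \eqref{eq:ode} by induction on $n$.
\end{proof}

The next theorem is the core of the article. Probing yields only Taylor series along one trajectory, and Taylor series do not determine smooth references. The main step shows that the \emph{ratio} of two references giving the same output is meromorphic.

\begin{theorem}\label{thm:ident}
Let $c,\bar c\in\mathcal P$, let $v,\bar v$ be regular, and let $t>0$. Let $k$ be a probing gain such that $vk$ and $\bar vk$ have length less than $\rho$ on $[0,t]$. If $F_c[vk]=F_{\bar c}[\bar vk]$ on $[0,t]$, then $(c,v)\sim_t(\bar c,\bar v)$.
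\end{theorem}

\begin{proof}
The output components can be treated separately, so let $q=1$. Let $L<r<\rho$, with $L$ bounding both lengths.

\step{Step 1: a formal identity at every time.}
Let $\hat v^s_i$ be the Taylor series of $v_i$ at $s$, and let $\Pi^s_I=\prod_{j=1}^n\hat v^s_{i_j}(t_j)$. By regularity, this is a nonzero element of the integral domain $\mathcal R_s=\re[[z_0,\ldots,z_n]]$, where $z_j=t_j-s$. Put
\[
\Delta^s_I=w_I(s;\cdot)\,\Pi^s_I-\bar w_I(s;\cdot)\,\bar\Pi^s_I\in\mathcal R_s.
\]
Its coefficients in the variables $z_j$ are absolutely continuous in $s$. By \eqref{eq:kerode}, $u_i=k_iv_i$ and the Leibniz rule,
\[
\frac{d}{ds}\Delta^s_I=\sum_{j=0}^n\partial_{z_j}\Delta^s_I+\sum_{i=1}^mk_i(s)\,\Delta^s_{Ii}\big|_{z_{n+1}=0}.
\]
Expand $\Delta^s_I$ in the differences $z_0-z_1,\ldots,z_{n-1}-z_n,z_n$ as in \eqref{eq:kernel}, and call the coefficients $\Delta^s(\eta)$. In these coordinates $\sum_j\partial_{z_j}$ is the derivative in the last one. Hence
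\[
\frac{d}{ds}\Delta^s(\eta)=\Delta^s(\eta x_0)+\sum_{i=1}^mk_i(s)\,\Delta^s(\eta x_i).
\]
By hypothesis $\Delta^s(\mathbf 1)=0$. Lemma~\ref{lem:probe}(i) and induction on $|\eta|$ give
\begin{equation}\label{eq:formal}
w_I(s;\cdot)\,\Pi^s_I=\bar w_I(s;\cdot)\,\bar\Pi^s_I\quad\text{in }\mathcal R_s,\qquad\text{for all }I\text{ and }s\in[0,t].
\end{equation}

\step{Step 2: active indices stay active.}
The set of $s$ for which $i$ is inactive in $c^s$ is closed. Let $s$ belong to it, and let $\eta$ contain $x_i$. Integrating \eqref{eq:ode} $N$ times, starting from $s$, gives
\[
|c^{s'}(\eta)|\leq A\,(|\eta|+N)!\,(r-L)^{-|\eta|-N}\,\ell^N/N!,
\]
where $\ell$ is the length of the path between $s$ and $s'$. The bound tends to zero if $\ell<r-L$, so the set is also open. Thus an index active in $c$ is active in every $c^s$.

\step{Step 3: if $i$ is active in $c$, then $\lambda_i=v_i/\bar v_i$ is meromorphic on $[0,t]$.}
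Fix $s_0\in[0,t]$. By Step~2 there is $I$ containing $i$ with $w_I(s_0;\cdot)\neq0$. Write $w(s)=w_I(s;\cdot)$, and let $\dot w(s)$ be the right-hand side of \eqref{eq:kerode}. For $s$ near $s_0$, these functions and their barred versions are holomorphic on a fixed polydisc $B$ centered at $(s_0,\ldots,s_0)$ and containing $(s,\ldots,s)$.

Take \eqref{eq:formal} for the index $Il$, set $t_{n+1}=s$, multiply by $k_l(s)$ and sum over $l$. This gives $\dot w\,\Pi^s_I=\dot{\bar w}\,\bar\Pi^s_I$. Together with \eqref{eq:formal} it implies $(w\dot{\bar w}-\bar w\dot w)\bar\Pi^s_I=0$. Hence $w\dot{\bar w}=\bar w\dot w$ in $\mathcal R_s$, and so on $B$. For $s$ near $s_0$ the functions $w(s)$ have no zero in some fixed ball inside $B$. On that ball $\bar w(s)/w(s)$ is independent of $s$. By analytic continuation,
\begin{equation}\label{eq:integral}
\bar w(s)\,w(s_0)=w(s)\,\bar w(s_0)\quad\text{on }B,\qquad\text{for }s\text{ near }s_0.
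\end{equation}

Let $g_j=\hat v^{s_0}_{i_j}/\hat{\bar v}^{s_0}_{i_j}$, a nonzero formal Laurent series. By \eqref{eq:formal}, $\bar w(s_0)=w(s_0)\prod_jg_j(t_j)$. Fix $j$, expand both sides in the variables other than $t_j$, and compare the lexicographically lowest terms. This gives $b(t_j)=a(t_j)g_j(t_j)$ with nonzero convergent series $a$ and $b$. So $g_j$ is a meromorphic germ. After shrinking $B$, \eqref{eq:integral} yields $\bar w(s)=w(s)\prod_jg_j(t_j)$ for all $s$ near $s_0$.

Now let $s\neq s_0$ be close to $s_0$. The references do not vanish at $s$, and the $g_j$ have neither a zero nor a pole there. Cancelling $w(s)$ in \eqref{eq:formal} shows that $\prod_j\lambda_{i_j}(t_j)$ and $\prod_jg_j(t_j)$ have the same Taylor series at $(s,\ldots,s)$. The logarithmic derivative in $t_j$ gives
\[
\lambda_{i_j}'(s)/\lambda_{i_j}(s)=g_j'(s)/g_j(s).
\]
Thus $\lambda_{i_j}/g_j$ is constant on each side of $s_0$. It tends to $1$ at $s_0$ by the definition of $g_j$. Hence $\lambda_{i_j}=g_j$ near $s_0$.

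\step{Step 4: continuation to the simplex.}
If $w_I(0;\cdot)=0$, then $\bar w_I(0;\cdot)=0$ by \eqref{eq:formal}. Otherwise all indices in $I$ are active, and \eqref{eq:formal} at $s=0$ gives
\[
\bar w_I(0;\bt)=w_I(0;\bt)\prod_j\lambda_{i_j}(t_j)
\]
near the origin. After multiplication by a polynomial that clears the finitely many poles of the $\lambda_{i_j}$, both sides are real analytic on $\Sigma_n(t)$. So the identity holds on a dense subset of $\Sigma_n(t)$. Multiplying by $\prod_j\bar v_{i_j}(t_j)$ and using continuity completes the proof.
\end{proof}

\section{Orbit Closure Under Multiplicative Dynamic Output Feedback}\label{sec:closure}

\begin{definition}
A gain law $K$ is \emph{consistent} at $t$ if $\omega\sim_t\bar\omega$ implies $K_\omega(t)=K_{\bar\omega}(t)$. It is \emph{consistent} if this holds for all $t\in[0,T]$. The same terms are used for maps $\Omega\to\CC^q$.
\end{definition}

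Consistency at $t=0$ says that the initial value does not depend on $\omega$.

The following notation is used here and in Section~\ref{sec:linear}. For an integer $J\geq2$ put $h=T/J$ and $\tau_j=jh$. Let $\chi_0,\ldots,\chi_{J-1}$ be the piecewise linear partition of unity on these nodes with $\chi_j(\tau_{j+1})=1$ and $\chi_0(0)=1$. For $j\geq1$, $\chi_j$ vanishes on $[0,\tau_j]$. A \emph{sampled law} is a family of gains
\begin{equation}\label{eq:sampled}
\tilde K_\omega=h\zeta+\sum_{j=0}^{J-1}\chi_j\,a_j(\omega)
\end{equation}
giving admissible inputs, with the following properties. The $a_j:\Omega\to\re^m$ are continuous, $a_0$ is constant, and for $j\geq1$ the value $a_j(\omega)$ is determined by the restriction of $\tilde y_\omega=F_c[v\tilde K_\omega]$ to $[0,\tau_j]$.

\begin{theorem}\label{thm:main}
Let $\Omega$ be an ensemble whose references are regular. A gain law is a limit of closed-loop gains $K^d$, uniformly on $\Omega\times[0,T]$, if and only if it is consistent. The controllers $d$ can be taken to be polynomials.
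\end{theorem}

\begin{proof}
Let $d$ be admissible. Then $K^d_\omega(0)=d(\mathbf 1)$. If $\omega\sim_t\bar\omega$ with $t>0$, then $K^d_\omega$ solves the loop equation of $\bar\omega$ for as long as $\bar vK^d_\omega$ stays admissible in $[0,t]$. By uniqueness it equals $K^d_{\bar\omega}$ during that time, so admissibility is never lost. Hence $K^d$ is consistent, and so is every limit of such laws.

Conversely, let $K$ be consistent and $\varepsilon>0$.

\step{Step 1: a sampled law.}
Define $\tilde K$ by \eqref{eq:sampled} with $a_j(\omega)=K_\omega(\tau_j)$. The family $K(\Omega)$ is equicontinuous. So for large $J$ the inputs are admissible, $|\tilde K-K|\leq\varepsilon$, and $3mh\leq\varepsilon$.

Suppose $\tilde y_\omega=\tilde y_{\bar\omega}$ on $[0,\tau_j]$. Then $a_l(\omega)=a_l(\bar\omega)$ for all $l\leq j$, by induction on $l$. Indeed, this holds for $l=0$. If it holds below $l$, then the two gains agree on $[0,\tau_l]$ and are probing. Theorem~\ref{thm:ident} gives $\omega\sim_{\tau_l}\bar\omega$, and consistency applies. Thus $\tilde K$ is a sampled law.

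\step{Step 2: a Lipschitz feedback.}
Let $j\geq1$ and $\theta_j>0$. By Stone--Weierstrass there is an $\re^m$-valued polynomial $\Phi_j$ in finitely many integrals $\int\phi\,y_l$, with $\phi$ continuous and supported in $[0,\tau_j]$, such that $|\Phi_j(\tilde y_\omega)-a_j(\omega)|\leq\theta_j$ on $\Omega$. Put $\Phi_0=a_0$ and
\[
\Gamma[y](t)=h\zeta(t)+\sum_j\chi_j(t)\,\Phi_j(y).
\]
All the integrals may be taken over $[0,t]$, because $\chi_j(t)=0$ for $t\leq\tau_j$. So $\Gamma$ is a Lipschitz feedback. Let $k_\omega,y_\omega$ be its closed loop, and let $E_j=\max_\omega|\Phi_j(y_\omega)-a_j(\omega)|$. On $[0,\tau_j]$ one has $|k-\tilde K|\leq\max_{l<j}E_l$. By Lemma~\ref{lem:est}(ii),
\[
E_0=0,\qquad E_j\leq\theta_j+\Lambda_j\max_{l<j}E_l,
\]
where $\Lambda_j\geq1$ depends on $\Phi_j$ but not on the $\Phi_l$ with $l<j$.

Choose the polynomials in decreasing order of $j$, with $\theta_{J-1}\leq\varepsilon/2$ and $\theta_{j-1}=\theta_j/(2\Lambda_j)$. Then $E_j\leq2\theta_j$ for all $j$, and $|k-\tilde K|\leq\varepsilon$.

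\step{Step 3: a polynomial controller.}
Replace the functions $\chi_j$ and $\phi$ by uniformly close polynomials. Replace $h\zeta$ by a polynomial $\beta$ that is close to it in $L_1$ and has components bounded by $2h$. The new operator is a polynomial in $t$ and in the integrals
\[
\int_0^ts^ny_l(s)\,ds=n!\,F_{x'_l(x'_0)^n}[y](t).
\]
Products of Chen--Fliess series correspond to shuffle products, so it equals $F_d$ for a polynomial $d$. A small change of the constant term makes $d$ purely improper.

As these approximations improve, the Lipschitz constants stay bounded. By Lemma~\ref{lem:loop}, $y^d\to y$ uniformly, and hence $K^d-\beta\to k-h\zeta$ uniformly. Eventually $|K^d-K|\leq4\varepsilon$. For small $\varepsilon$ this also shows that $d$ is admissible.
\end{proof}

\begin{corollary}\label{cor:closure}
If the references are regular, then $\OO(\Omega)$ is the closure of the set of responses of the gain laws that are consistent at every $t>0$.
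\end{corollary}

\begin{proof}
Multiplying such a law by $\min(1,t/\delta)$ makes it consistent, and changes its response by $O(\delta)$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:est}(ii).
\end{proof}

\subsection{A Single Plant}

Lemma~\ref{lem:single} turns Theorem~\ref{thm:main} into the following statement.

\begin{corollary}\label{cor:single}
Let $\mathcal V$ be a compact set of regular references. A gain law on $\{c\}\times\mathcal V$ is a uniform limit of closed-loop gains if and only if
\begin{enumerate}[(i)]
\item $K_v(0)$ is independent of $v$, and
\item $K_v(t)=K_{\bar v}(t)$ whenever $t>0$ and the active components of $\bar v$ and $\lambda v$ agree on $[0,t]$ for some $\lambda\in S(c)$.
\end{enumerate}
If $S(c)$ is trivial, condition (ii) is causality.
\end{corollary}

\Remark If $S(c)$ is trivial, the corollary applies to every gain law of the form $K_v=F_g[v]$. In this sense the orbit under $\fb$ is dense in the orbit under $\lhk$.

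\medskip

If no input can ever hide from the output, regularity is not needed.

\begin{theorem}\label{thm:continuous}
Suppose that for every admissible input, every $s$ and every $i\geq1$ there is $n$ with $c^s(x_0^nx_i)\neq0$. Let $\mathcal V\subset\CC^m$ be any compact set. Then every causal gain law on $\{c\}\times\mathcal V$ whose initial value is independent of $v$ is a uniform limit of gains $K^d$ with polynomial $d$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} applies once it is known that equal outputs on $[0,t]$ under a probing gain force $v=\bar v$ on $[0,t]$. Suppose $v=\bar v$ on $[0,s_0)$, where $0\leq s_0<t$. Choose words $\xi_i=x_0^{n_i}x_i$ with $c^{s_0}(\xi_i)\neq0$. By Lemma~\ref{lem:probe}(ii),
\[
(v_i-\bar v_i)(s)\,c^s(\xi_i)=\bar v_i(s)\,(\bar c^s-c^s)(\xi_i).
\]
Lemma~\ref{lem:est}(ii) gives $|v-\bar v|(s)\leq C\int_{s_0}^s|v-\bar v|$ for $s\geq s_0$ near $s_0$. By Gronwall's inequality the equality $v=\bar v$ extends beyond $s_0$.
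\end{proof}

\begin{example}
Let $c=x_1+x_2$ and $\rho=\infty$. Under additive output feedback, the output depends only on $v_1+v_2$. The gain law $(F_{x_2}[v],-F_{x_1}[v])$ has response $F_{x_1x_2-x_2x_1}[v]$. So multiplicative feedback around one integrator with one sensor approximates the nonholonomic integrator on every compact set of continuous references.
\end{example}

\begin{example}
Class and relative degree do not pass to the closure. Let $c=x_0x_1$ and $\rho=\infty$, and take a compact set of references without zeros. Let $\varphi_\delta$ be a mollifier supported in $(0,\delta)$. The causal law $(\varphi_\delta'*v)/v$ has response $\int_0^t\varphi_\delta*v$, which tends to $F_{x_1}[v]$.
\end{example}

\subsection{Necessity of the Hypotheses}

In both examples below, the response of a consistent law lies outside $\OO(\Omega)$.

\begin{example}[Flat zeros]
Let $c=x_1x_2$, $T=2$ and $\rho=\infty$. Let $v_1$ be smooth, zero on $[0,1]$ and positive afterwards. Let $v_2=2+\alpha_1\phi_1+\alpha_2\phi_2$, with $\alpha$ on the unit circle. Here $\phi_1,\phi_2$ are smooth, linearly independent, bounded by $1$, supported in $(0,1)$ and of mean zero.

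Distinct $\alpha$ are inequivalent for $t>1$. So $K=(\alpha_1(t-1)_++\alpha_2(t-1)_+^2,\,1)$ is consistent. Its response is linear and injective in $\alpha$, so the responses at $\alpha$ and $-\alpha$ stay a fixed distance apart.

Under any controller, $y=0$ on $[0,1]$, so the gain $k$ there is independent of $\alpha$. Some $\alpha$ satisfies $\int_0^1k_2(\alpha_1\phi_1+\alpha_2\phi_2)=0$. The closed-loop outputs at this $\alpha$ and at $-\alpha$ coincide.
\end{example}

\begin{example}[Finite smoothness]
Let $c=x_1+x_1x_0^{N+1}x_2$, $T=1/4$ and $\rho=1/2$. Then $\dot y=u_1(1+z)$ with $z=F_{x_0^{N+1}x_2}[u]$. For admissible inputs, $z$ and its first $N+1$ derivatives are bounded by $1/4$. The closure $\mathcal Z$ of these functions in $C^N$ is therefore compact.

Take the references $(1,1)$ and $(\frac{1+z}{1-z},-1)$, $z\in\mathcal Z$. They are $C^N$ and have no zeros. By Lemma~\ref{lem:single}, the law equal to $(t,0)$ at $(1,1)$ and to zero elsewhere is consistent. Its responses are $t^2/2$ and $0$.

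Given an admissible controller, let $k$ and $z$ belong to the reference $(1,1)$. The same gain produces the same output for the reference $(\frac{1+z}{1-z},-1)$. So these two references have equal closed-loop outputs.
\end{example}

\section{Model Matching and Feedback Linearization}\label{sec:matching}

In this section $m\geq q$, and there are integers $r_1,\ldots,r_q\geq1$ such that every plant of the ensemble satisfies
\begin{equation}\label{eq:reldeg}
c_l(x_0^nx_i\eta)=0\quad(n<r_l-1,\ i\geq1,\ \eta\in X^*),\qquad\det\big(c_l(x_0^{r_l-1}x_i)\big)_{1\leq l,i\leq q}\neq0.
\end{equation}
For $m=q=1$ this is the relative degree used in \cite{EV}. A \emph{model} is a continuous map $G:\Omega\to\prod_lC^{r_l}[0,T]$ with $G_{\omega,l}^{(n)}(0)=c_l(x_0^n)$ for $n<r_l$.

\begin{theorem}\label{thm:matching}
Let $\Omega$ have regular references and satisfy \eqref{eq:reldeg}, and let $G$ be a model. For every sufficiently short horizon, $G\in\OO(\Omega)$ if and only if $G$ is consistent at every $t>0$ of that horizon.
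\end{theorem}

\begin{proof}
Every $y^d$ is consistent at $t>0$, because $K^d$ is. This proves necessity.

For sufficiency, set the gains with $i>q$ to zero and use only the first $q$ channels. Put
\[
b_l(s)=c^s_l(x_0^{r_l}),\qquad D_{li}(s)=c^s_l(x_0^{r_l-1}x_i),\qquad M=D\operatorname{diag}(v),\qquad g_l=G_{\omega,l}^{(r_l)}.
\]
By \eqref{eq:ode}, $(y_l^{(r_l)})_l=b+Mk$. Choose $L>0$ so small that $D^{-1}$ is uniformly bounded along paths of length at most $L$. For $\delta>0$ consider the equation
\begin{equation}\label{eq:inverse}
k=M^{\mathsf T}(MM^{\mathsf T}+\delta)^{-1}(g-b).
\end{equation}
By Lemma~\ref{lem:est}(ii) and Picard iteration, it has a unique continuous solution, depending continuously on $\omega$, as long as the length stays below $L$. Since $Du=MM^{\mathsf T}(MM^{\mathsf T}+\delta)^{-1}(g-b)$, the input is bounded by a constant $B$ independent of $\delta$ and $\omega$. So the solution is a gain law on every horizon shorter than $L/(1+B)$.

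Let $\omega\sim_t\bar\omega$ with $t>0$. Apply Lemma~\ref{lem:probe}(ii) to $k+h\zeta$ and let $h\to0$. This shows that on $[0,t]$ the quantities $b$ and $M$ are the same functionals of the continuous gain $k$ for both pairs. The functions $g$ agree as well. Uniqueness, used as at the start of the proof of Theorem~\ref{thm:main}, shows that the solution of \eqref{eq:inverse} is consistent at $t$. By Corollary~\ref{cor:closure}, its response $y$ lies in $\OO(\Omega)$.

Finally, $(y_l^{(r_l)})_l-g=-\delta(MM^{\mathsf T}+\delta)^{-1}(g-b)$, and $MM^{\mathsf T}\geq\mu\min_{i\leq q}v_i^2$ for a constant $\mu>0$. The $L_1$ norm of this error is at most a constant times
\[
\int\frac{\delta}{\delta+\mu\min_{i\leq q}v_i^2}\,dt.
\]
This is continuous in $\omega$. It decreases to zero with $\delta$, because each reference has finitely many zeros. By Dini's theorem the convergence is uniform. The initial derivatives of $y$ and $G$ agree, so $y\to G$ uniformly.
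\end{proof}

Within this setting, the symmetry group alone decides which series can be matched.

\begin{corollary}\label{cor:matching}
Let $c$ satisfy \eqref{eq:reldeg}. Let $e$ be locally convergent, satisfy the first condition in \eqref{eq:reldeg}, and have $e_l(x_0^n)=c_l(x_0^n)$ for $n<r_l$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every compact set $\mathcal V$ of regular references, $F_e\in\OO(\{c\}\times\mathcal V)$ on some horizon.
\item $S(c)\subseteq S(e)$.
\end{enumerate}
\end{corollary}

\begin{proof}
On a short horizon $v\mapsto F_e[v]$ is a model. If (ii) holds, then indices inactive in $c$ are inactive in $e$. The model is then consistent by Lemma~\ref{lem:single}, and (i) follows.

Now let $\lambda\in S(c)\setminus S(e)$. Distinct locally convergent series define distinct operators \cite{Fliess81}. So by density there is a polynomial reference $v$, with nonzero components, such that $F_e[\lambda v]\neq F_e[v]$. These outputs are analytic in time, so they differ on every horizon. But $v$ and $\lambda v$ have equal closed-loop outputs. Hence (i) fails for $\mathcal V=\{v,\lambda v\}$.
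\end{proof}

Let $c_{\rm lin}$ be the part of $c$ supported on words with at most one input letter. It generates the linearization of the plant along its zero-input response.

\begin{corollary}[Feedback linearization]
Let $\Omega$ have regular references and satisfy \eqref{eq:reldeg}. There is a horizon on which the following hold for every $\varepsilon>0$.
\begin{enumerate}[(i)]
\item One polynomial controller achieves $|y^d_\omega-F_{c_{\rm lin}}[v]|\leq\varepsilon$ for all $\omega=(c,v)\in\Omega$.
\item If there is a single plant and $m=q$, a polynomial controller brings the closed loop within $\varepsilon$ of the decoupled system $y_l^{(r_l)}=v_l$, with the initial derivatives of the plant.
\end{enumerate}
\end{corollary}

\begin{proof}
The model in (i) consists of the terms $n\leq1$ of \eqref{eq:volterra} with $u=v$, so it is consistent at $t>0$. In (ii), the determinant condition makes $S(c)$ trivial, and Corollary~\ref{cor:matching} applies. Polynomials suffice by Theorem~\ref{thm:main}.
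\end{proof}

\begin{example}\label{ex:exact}
The error cannot be removed in general. Let $m=q=1$, and suppose $c\fb d=e_N+\sum_nh_nx_0^nx_1$. Then $c=(c\fb d)\lhk g$ for some $g$, so $c_F=\sum_nh_nx_0^nx_1g$. Hence the matrix $(c(x_0^nx_1\eta))_{n,\eta}$ has rank at most one. For $c=x_1+x_0x_1x_1$ it has rank two.
\end{example}

\section{Nested Linear Loops}\label{sec:linear}

A series is \emph{linear} if it is supported on the words $x_0^n$ and $x_0^nx_i$. For a linear polynomial over $X'$, one has $F_d[y]=f+\kappa*y$ with polynomial functions $f$ and $\kappa$. This is a finite-dimensional linear time-invariant system with a given initial state. By \eqref{eq:action}, nesting loops multiplies their gains.

\begin{theorem}\label{thm:linear}
Let $\Omega$ be an ensemble.
\begin{enumerate}[(i)]
\item If all its plants have the same natural part, then the responses of admissible controllers $d_1\shuffle d_2$, with $d_1,d_2$ linear polynomials, are dense in $\OO(\Omega)$.
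\item If its references are regular and $c_F\neq0$ for all its plants, then the same holds for products $d_1\shuffle d_2\shuffle d_3$ of three linear polynomials.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d$ be admissible, and let $L<\rho$ exceed the lengths of all $vK^d_\omega$. The closed loop of the feedback $y\mapsto h\zeta+\sum_j\chi_jF_d[y](\tau_j)$ is, for large $J$, a sampled law $\tilde K$. By Lemma~\ref{lem:loop}, $\tilde y\to y^d$ and $a_j-K^d(\tau_j)\to0$ uniformly as $J\to\infty$. Fix $J$ so large that $\tilde y$ is close to $y^d$ and
\begin{equation}\label{eq:budget}
T+\int_0^T\Big(h|v\zeta|+\sum_j\chi_j|va_j|\Big)<L\quad\text{on }\Omega.
\end{equation}
By Lemma~\ref{lem:est}(iii), it suffices to produce inputs of length below $L$ whose primitives are uniformly close to those of $v\tilde K$. Quantities computed along $v\tilde K$ are called nominal.

\step{Step 1: observables.}
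An \emph{observable} is a function
\[
o(s)=\nu\,v_i(s)\,c^s_l(x_0^nx_i).
\]
In case (i), $\nu=1$. In case (ii), $\nu$ is either $1$ or a natural coefficient $c_{l'}(x_0^{n'})$. Sorting words by their first input letter gives
\begin{equation}\label{eq:first}
y(t)=F_{c_N}(t)+\sum_{i,n}\int_0^t\frac{(t-s)^n}{n!}\,v_i(s)\,c^s(x_0^nx_i)\,k_i(s)\,ds.
\end{equation}

Suppose two pairs have the same nominal observables on $[0,\tau_j]$, where $j\geq1$. Then they have the same natural part. In case (ii) this holds because some observable with $\nu=1$ is not identically zero on $[0,\tau_1]$. Otherwise \eqref{eq:first} and Theorem~\ref{thm:ident} would give $(c,v)\sim_{\tau_1}(c_N,v)$, and so $c_F=0$.

By \eqref{eq:first} and induction on $l\leq j$, the two pairs have equal gains and equal outputs on $[0,\tau_l]$, and hence equal $a_l$. Thus $a_j$ is determined by the nominal observables on $[0,\tau_j]$.

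\step{Step 2: a program of impulses.}
A \emph{program} is a finite list of kicks with times $0<t_1<\cdots<t_N<T$, channels $i_b$ and amplitudes $p_b(\omega)$. Its path runs at unit speed in the direction $x_0$. At time $t_b$ it pauses and moves by $p_bv_{i_b}(t_b)$ in the direction $x_{i_b}$. To compare it with an input, let the input rest during the pauses. All times are taken from a dense set $\mathcal E\subset(0,T)$ that is linearly independent over $\mathbb Q$.

A \emph{$\theta$-quadrature} of a bounded function $\chi$ in channel $i$ is a finitely supported measure $\mu$ such that, for all $t$ and all references of $\Omega$,
\[
\Big|\int_0^tv_i\,d\mu-\int_0^tv_i\chi\Big|\leq\theta,\qquad\int|v_i|\,d|\mu|\leq\int|v_i\chi|+\theta.
\]
By equicontinuity, one is obtained by concentrating the mass of $\chi$ on each cell of a fine partition at any interior point of the cell.

For $j=J-1,\ldots,1$, in this order, choose a tolerance $\theta_j\leq1$ and then the following objects.
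\begin{itemize}
\item An $\re^m$-valued polynomial $P_j$ in finitely many samples $o(s)$, $s<\tau_j$, whose nominal value is within $\theta_j$ of $a_j$. It exists by Step~1 and Stone--Weierstrass. Nominal observables are jointly continuous in $(\omega,s)$. So the times can be moved slightly, and every factor of every monomial can be given its own time in $\mathcal E$.
\item For each $i$, a $\theta_j$-quadrature of $\chi_j$ supported in $\mathcal E\cap(\tau_j,T)$. Each atom becomes a kick in channel $i$. Its amplitude is the weight of the atom times the $i$-th component of $P_j$, evaluated along the program itself.
\end{itemize}
Last, choose $\theta_0$ and add kicks of constant amplitude from $\theta_0$-quadratures of the components of $h\zeta+\chi_0a_0$. The tolerances decrease at each stage, and no time is used twice.

Suppose $|P_l-a_l|\leq2\theta_l$ along the program for $1\leq l<j$. Then, up to time $\tau_j$, the primitive of the program is within $C\theta_{j-1}$ of the nominal one, and its length exceeds the left-hand side of \eqref{eq:budget} by at most $C\theta_{j-1}$. Here $C$ depends only on $\Omega$ and $\tilde K$. By Lemma~\ref{lem:est}(iii), $\theta_{j-1}$ can be chosen, after $P_j$, so small that this implies $|P_j-a_j|\leq2\theta_j$. By induction, if $\theta_{J-1}$ is small, the whole program has length below $L$ and primitive within $C\theta_{J-1}$ of the nominal one.

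\step{Step 3: the plant performs the multiplications.}
Let $\mathsf J_b^{l,n}$ be the jump of $c^s_l(x_0^n)$ across kick $b$. By \eqref{eq:ode},
\begin{equation}\label{eq:jump}
\mathsf J_b^{l,n}=p_b\,v_{i_b}(t_b)\,c^{t_b-}_l(x_0^nx_{i_b})+O(p_b^2).
\end{equation}
Consider a monomial $o_1(s_1)\cdots o_M(s_M)$ of some $P_j$, with $s_1<\cdots<s_M$, where $o_a$ has data $(\nu_a,i_a,l_a,n_a)$. Add a kick at each $s_a$ in channel $i_a$, and write $\mathsf J_a$ for its jump with indices $(l_a,n_a)$. Give the first kick the amplitude $\nu_1\delta$, and the others the amplitudes $\nu_a\mathsf J_{a-1}$. Replace the monomial in $P_j$ by $\mathsf J_M/\delta$. Do this for all nonconstant monomials.

Induction over the kicks in order of time, using \eqref{eq:jump} and Lemma~\ref{lem:est}(ii), gives the following, uniformly on $\Omega$. The added amplitudes are $O(\delta)$. Each $\mathsf J_a/\delta$ equals $o_1(s_1)\cdots o_a(s_a)+O(\delta)$. The old amplitudes change by $O(\delta)$.

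Fix a small $\delta$ and renumber the kicks. The program still has the required length and primitive, and its amplitudes now have the form
\begin{equation}\label{eq:affine}
p_b=\nu_b\Big(\alpha_b+\sum_{a<b}\sum_{l,n}\beta_{ba}^{l,n}\,\mathsf J_a^{l,n}\Big),
\end{equation}
with finitely many nonzero constants $\alpha_b,\beta_{ba}^{l,n}$.

\step{Step 4: convolution filters.}
Let $\varphi\geq0$ be smooth, supported in $[1,2]$ and of integral one. Put $\psi_\sigma(s)=\sigma^{-1}(\varphi(s/\sigma)-\varphi(-s/\sigma))$. Extend outputs by zero to negative times, and define
\[
R^ny(t)=(-1)^n\int\psi_\sigma^{(n)}(s)\,y(t+s)\,ds.
\]
If $y$ is smooth on the two windows $t\pm[\sigma,2\sigma]$, this is the difference of the averages of $y^{(n)}$ over them. Let $\pi_\sigma\geq0$ be continuous, of integral one and supported in $[-\sigma/3,\sigma/3]$. Define
\begin{align*}
\gamma_i(t)&=\sum_{b:\,i_b=i}\pi_\sigma(t-t_b),\\
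U[y](t)&=f(t)+\sum_b\sum_{a<b}\sum_{l,n}\beta_{ba}^{l,n}\,R^ny_l(t-t_b+t_a),\\
W[y](t)&=g(t)+\sum_{b\in\mathcal N}R^{n_b}y_{l_b}(t-t_b).
\end{align*}
Here $\mathcal N$ is the set of kicks for which $\nu_b$ is a natural coefficient, namely $c_{l_b}(x_0^{n_b})$. The polynomials $f,g$ satisfy $f(t_b)=\alpha_b$, $g(t_b)=0$ for $b\in\mathcal N$, and $g(t_b)=1$ otherwise. In case (i) take $W=1$. For small $\sigma$, the sums in $U$ and $W$ are convolutions with smooth kernels supported in positive times. Close the loop with the gains $k_i=\gamma_i\,U[y]\,W[y]$.

Put $t_0=0$, call $t_0,\ldots,t_N$ events, and assign the index $a=0$ to the terms of $W$. During the pulse at $t_{b'}$, the term with indices $(b,a)$ reads $y$ near the earlier time $t_{b'}-t_b+t_a$. If this is an event $t_{a'}$, then $t_{b'}+t_a=t_b+t_{a'}$. Linear independence and $a\neq b$ then force $b=b'$.

For small $\sigma$, the windows read during any pulse contain neither a pulse nor the time $0$. Away from the pulses, at positive times, $y^{(n)}(s)=c^s(x_0^n)$ has a uniformly bounded derivative. So during the pulse at $t_{b'}$ the terms with $b\neq b'$ are $O(\sigma)$. Up to $O(\sigma)$, a term with $b=b'$ returns the increment of $c^s_l(x_0^n)$ across pulse $a$, or $c_l(x_0^n)$ if $a=0$.

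It follows by induction on $b$ that $U[y]W[y]\to p_b$ during pulse $b$ as $\sigma\to0$, uniformly on $\Omega$. Indeed, suppose this holds for the earlier pulses. Then the path up to pulse $b$ has length below $L$, and after reparametrization its primitive converges uniformly to that of the program. Iterated integrals are invariant under reparametrization. So by Lemma~\ref{lem:est}(iii) the increments converge to the jumps $\mathsf J_a^{l,n}$, and \eqref{eq:affine} gives the claim for $b$. Hence, for small $\sigma$, the closed-loop input has the required length and primitive.

\step{Step 5: polynomials.}
Fix such a $\sigma$. Replace the $\gamma_i$ and the convolution kernels by uniformly close polynomials, and perturb the constant terms so that none is zero. By Lemma~\ref{lem:loop}, the input changes arbitrarily little in $L_1$. The factors $\gamma$, $U$ and, in case (ii), $W$ are the required linear controllers, the scalar ones being repeated in each channel.
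\end{proof}

\Remark The gains constructed here are pulse trains. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:linear} approximates only the outputs.

\subsection{Linear Plants: A Special Case}\label{ssec:special}

If the plant may be chosen as well, a chain of integrators is enough.

\begin{theorem}\label{thm:universal}
Let $\mathcal V\subset\CC^1$ be compact. Let $G:\mathcal V\to\CC^1$ be continuous and causal, with $G[v](0)$ independent of $v$. For every $\varepsilon>0$ there are linear polynomials $c,d_1,d_2$ such that the closed loop $(c\fb d_1)\fb d_2$ is within $\varepsilon$ of $G$ on $\mathcal V\times[0,T]$.
\end{theorem}

\begin{proof}
Consider the continuous functions $f(t)$, and the functions $\chi(t)v(s_1)\cdots v(s_n)$ with $s_1\leq\cdots\leq s_n<T$ and $\chi$ continuous and zero on $[0,s_n]$. They span an algebra on $\mathcal V\times[0,T]$. If it does not separate $(v,t)$ from $(\bar v,\bar t)$, then $t=\bar t$ and $v=\bar v$ on $[0,t)$. By Stone--Weierstrass, $G$ may be assumed to lie in this algebra.

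Take $\theta>0$ small, and $\delta>0$ so small that each $v\in\mathcal V$ varies by at most $\theta$ on intervals of length $\delta$. Make the following replacements, each of which changes $G$ arbitrarily little.
\begin{itemize}
\item Replace each last factor $v(s_n)$ by $\psi(v(s_n))$, where $\psi$ is continuous, $\psi=0$ on $[-2\theta,2\theta]$ and $|\psi(x)-x|\leq2\theta$.
\item Replace each $\chi$ by a smooth function that vanishes on $(-\infty,s_n]$ and is a polynomial beyond $s_n+\delta$.
\item Replace $f$ by a polynomial.
\end{itemize}
Call the result $\tilde G$, and let $r\geq1$ exceed the degrees of all these polynomials. Then $\tilde G[v]^{(r)}(t)=0$ unless $|v(t)|\geq\theta$. So $\tilde G[v]^{(r)}=vK_v$, where
\[
K_v=\frac{v\,\tilde G[v]^{(r)}}{\max(v^2,\theta^2)}
\]
is continuous, causal and zero at $t=0$. Thus $\tilde G$ is the response of this law for the plant $c=c_N+x_0^{r-1}x_1$, with $F_{c_N}=f$ and $\rho=\infty$. Apply Theorems~\ref{thm:continuous} and~\ref{thm:linear}(i).
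\end{proof}

The number of loops in Theorem~\ref{thm:linear}(i) and Theorem~\ref{thm:universal} is optimal. The proof is Loewner's rank test, carried out in a convolution ring.

\begin{proposition}
Fix $m$. Consider all loops formed by a linear plant with $m$ inputs and one linear controller, with a scalar reference fed to all $m$ multipliers. On the constant references $a\in[1,2]$, the operator $G[v](t)=(\int_0^tv)^{m+1}$ is not a uniform limit of output components of such loops.
\end{proposition}

\begin{proof}
Work in the commutative ring $\mathcal A$ obtained by adjoining a unit to the convolution algebra $L_1[0,T]$. For the reference $a$, such a loop has the form $u_a=a(\phi+\kappa u_a)$ and $y_a=y_0+h^{\mathsf T}u_a$. Here $\phi,h\in L_1^m$ and $\kappa\in L_1^{m\times m}$ are independent of $a$, and $1-a\kappa$ is invertible. Therefore
\[
\frac{y_a-y_b}{a-b}=h^{\mathsf T}(1-a\kappa)^{-1}(1-b\kappa)^{-1}\phi.
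\]
For distinct points $a_0,\ldots,a_m,b_0,\ldots,b_m$, the $(m+1)\times(m+1)$ matrix of these quotients factors through $\mathcal A^m$. Its determinant in $\mathcal A$ is zero, and this persists under uniform limits.

For $G$ the entries are $t^{m+1}\sum_{l=0}^ma_i^lb_j^{m-l}$. Up to sign, the determinant is a product of two Vandermonde determinants and a convolution power of $t^{m+1}$. It is not zero.
\end{proof}

\end{document}
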